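\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Value of Information in Social Learning:\\ Short Proofs via Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sato and Shimizu compare information structures in a sequential social learning model with two states, common preferences, and conditionally i.i.d.\ finite signals. We give short, self-contained proofs of their two comparison theorems, at full strength. First, every agent weakly prefers one structure to another, in all decision problems and equilibria, if a mixture of full and no information is Blackwell dominated by the former and dominates the latter. We derive this from two geometric bounds on regret, which also show that the converse is false. Second, with binary signals, binary actions, and no ties, a Blackwell improvement weakly benefits every agent. We derive this by identifying equilibrium regret, outside cascades, with the value of a one-person stopping problem.
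\end{abstract}

\section{Introduction}

A single decision maker never loses from a signal that is more informative in the sense of \citet{B53}. Agents who learn from each other's actions can lose, because a better signal may lead early agents to act in a less revealing way. \citet{SS}, henceforth SS, therefore call one information structure \emph{more socially valuable} than another if every agent weakly prefers it, whatever the decision problem and the equilibria.

SS characterize this relation by a family of payoff inequalities (their Theorem 1). Their central criterion in terms of the signals themselves is that a mixture of full and no information lie between the two structures (their Theorem 2). They also show that the Blackwell order suffices in binary environments without ties (their Theorem 4). The last two results have long proofs, and we ask: \emph{Can they be obtained without computing equilibrium payoffs?}

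They can, if payoffs are measured as regret relative to full information. For the sufficient condition, SS use five lemmas, which solve the game under the mixture and then compare a sequence of hybrid strategy profiles. We replace these by Proposition \ref{prop:bounds}, which places equilibrium regret between two geometric sequences. Each bound takes one displayed line, and the theorem follows by comparing the two ratios. The bounds also settle a question that SS leave open: Example \ref{ex} shows that the sufficient condition is not necessary.

For binary environments, SS use four lemmas and three propositions. They divide the parameter space into regions of constant behavior, sign two partial derivatives of polynomial payoffs in each region, and prove continuity across the boundaries. We show instead that, unless a cascade starts at once, equilibrium regret is the value of a one-person stopping problem. This value is concave, so garbling cannot reduce it. No regions, derivatives, or limits are needed.

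The proof of the characterization in SS is already brief. We include it for completeness and claim no new idea for it. We do not revisit their long-run or weak orders.

\subsection{Related Literature}

The model comes from \citet{Ba92}, \citet{BHW}, and \citet{SmS}. The closest work is SS, whose proofs are the only earlier ones that we know. We follow the numbering of their July 2026 version.

Our upper bound on regret is an instance of the improvement principle, by which an agent does at least as well as any rule based on imitation \citep{BF,ADLO}. The particular rule, to imitate unless one's signal is conclusive, appears in Lemmas 6 and 8 of SS. What shortens the argument is that regret is nonnegative in each state, so this rule directly gives a contraction under any information structure. Our lower bound uses the Doeblin coefficient. Its link with erasure channels, which are the mixtures of full and no information, is well known; see \citet{MS}.

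In the binary case we use two standard tools of dynamic programming: the interchange of adjacent decisions, and the concavity of optimal cost in beliefs, as in \citet{SmSo}. We have not found the stopping representation of equilibrium regret in earlier work.

\section{Model}

The state is $\omega\in\{L,H\}$, and $H$ has prior probability $\mu_0\in(0,1)$. A decision problem $\mathcal D=(A,u)$ consists of a finite action set and a payoff function $u(a,\omega)$ shared by all agents. An information structure $\pi$ gives a distribution $\pi(\cdot|\omega)$ on a finite set $S$ for each state.

Agents $i=1,2,\dots$ move in order. Agent $i$ sees the earlier actions $x_1,\dots,x_{i-1}$ and a private signal $s_i$, and chooses $x_i\in A$, possibly at random. Given the state, the signals are independent draws from $\pi$. Write $V_i(\pi,\sigma)=\mathbb E[u(x_i,\omega)]$ for her payoff under the strategy profile $\sigma$, suppressing $\mathcal D$. A profile is an \emph{equilibrium} if no agent can raise her payoff by deviating. Let $\overline V_i(\pi)$ be the best payoff attainable by someone who sees $s_1,\dots,s_i$.

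The \emph{regret} of action $a$ in state $\omega$ is
\[
d(a,\omega)=\max_{b\in A}u(b,\omega)-u(a,\omega)\ge 0 .
\]
With $U=\mathbb E[\max_b u(b,\omega)]$, put
\[
R_i(\pi,\sigma)=U-V_i(\pi,\sigma),\qquad
\overline R_i(\pi)=U-\overline V_i(\pi),\qquad
R_0=\min_{a\in A}\mathbb E[d(a,\omega)].
\]
Under any profile, $x_i$ is a randomized function of $s_1,\dots,s_i$. Hence
\begin{equation}\label{eq:obs}
\overline R_i(\pi)\le R_i(\pi,\sigma)\qquad\text{for every profile }\sigma .
\end{equation}

A signal is \emph{inconclusive} if it has positive probability in both states. Any other signal that occurs reveals the state. We call $\pi$ a \emph{mixture of full and no information} if each inconclusive signal is equally likely in the two states. This covers the structures whose private beliefs have support $\{0,\mu_0,1\}$, as in SS, and also full information and no information themselves.

\section{Results}

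Write $\pi\succsim_B\pi'$ if $\pi'$ is a garbling of $\pi$, meaning that $\pi'(s'|\omega)=\sum_s\gamma(s'|s)\pi(s|\omega)$ for some Markov kernel $\gamma$.

\begin{definition}[SS]
$\pi$ is \emph{more socially valuable} than $\pi'$, written $\pi\succsim_S\pi'$, if $V_i(\pi,\sigma)\ge V_i(\pi',\sigma')$ for all decision problems, all $i$, and all equilibria $\sigma$ under $\pi$ and $\sigma'$ under $\pi'$.
\end{definition}

\begin{theorem}[Characterization; SS, Theorem 1]\label{thm:char}
$\pi\succsim_S\pi'$ if and only if $V_i(\pi,\sigma)\ge\overline V_i(\pi')$ for all decision problems, all $i$, and all equilibria $\sigma$ under $\pi$.
\end{theorem}

To verify such inequalities, we attach two numbers to an information structure:
\[
\varepsilon(\pi)=\max_\omega\ \pi(\text{inconclusive signals}\mid\omega),
\qquad
c(\pi)=\sum_{s\in S}\min_\omega\pi(s|\omega).
\]
The second is the Doeblin coefficient.

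\begin{proposition}[Regret bounds]\label{prop:bounds}
For every $\pi$, decision problem, equilibrium $\sigma$, and $i\ge1$,
\[
c(\pi)^iR_0\ \le\ \overline R_i(\pi)\ \le\ R_i(\pi,\sigma)\ \le\ \varepsilon(\pi)^iR_0 .
\]
\end{proposition}

Intuitively, an agent who imitates only after an inconclusive signal inherits at most the fraction $\varepsilon(\pi)$ of her predecessor's regret. On the other side, the two conditional laws of $i$ signals share a common part of mass $c(\pi)^i$, on which nothing can be learned.

\begin{theorem}[Sufficient condition; SS, Theorem 2]\label{thm:suff}
If $\varepsilon(\pi)\le c(\pi')$, then $\pi\succsim_S\pi'$. This inequality holds whenever $\pi\succsim_B\pi''\succsim_B\pi'$ for some mixture $\pi''$ of full and no information.
\end{theorem}

The inequality $\varepsilon(\pi)\le c(\pi')$ is the one in Proposition 2 of SS, so both forms of their condition are covered. Neither is necessary.

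\begin{example}\label{ex}
Let $\pi'$ be the symmetric binary signal with error probability $1/4$. Let $\pi$ reveal the state with probability $2/5$, through two additional signals, and otherwise deliver a draw from $\pi'$. Then $\varepsilon(\pi)=3/5>1/2=c(\pi')$, so no mixture lies between them.

Nevertheless, $\pi\succsim_S\pi'$. Agent 1 weakly prefers $\pi$, since she can use it to simulate $\pi'$. A pair of draws from $\pi'$ has Doeblin coefficient $(1+3+3+1)/16=1/2$, and $\lceil i/2\rceil$ pairs contain at least $i$ draws. Applying Proposition \ref{prop:bounds} to $\pi$ and to these pairs gives, for $i\ge2$ and any equilibria,
\[
R_i(\pi,\sigma)\le(3/5)^iR_0\le 2^{-\lceil i/2\rceil}R_0\le\overline R_i(\pi')\le R_i(\pi',\sigma').
\]
The second inequality holds for $i=2,3$ because $9/25\le1/2$ and $27/125\le1/4$, and it passes from $i$ to $i+2$. \qed
\end{example}

\section{Canonical Binary Environments}

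An information structure is \emph{binary} if $S=\{s_l,s_h\}$, labeled so that $\pi(s_h|H)\ge\pi(s_h|L)$. A decision problem is \emph{binary} if $A=\{a_0,a_1\}$, where $a_0$ is strictly better in state $L$ and $a_1$ is strictly better in state $H$. It has \emph{no ties up to $N$} under $\pi$ if no positive-probability string of between $1$ and $N$ signals leaves its observer indifferent. This is the no-tie-break condition of SS. Under any structure, let $\sigma^0$ denote the equilibrium in which indifferent agents choose $a_0$.

\begin{theorem}\label{thm:bin}
Let $\pi\succsim_B\pi'$ be binary information structures, and fix a binary decision problem.
\begin{enumerate}
\item[(a)] $V_i(\pi,\sigma^0)\ge V_i(\pi',\sigma^0)$ for all $i$.
\item[(b)] If there are no ties up to $N$ under either structure, then $V_i(\pi,\sigma)\ge V_i(\pi',\sigma')$ for all $i\le N$ and all equilibria $\sigma$ under $\pi$ and $\sigma'$ under $\pi'$.
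\end{enumerate}
\end{theorem}

Part (b) is Theorem 4 of SS. For the idea of the proof, consider one decision maker who may draw up to $i$ signals. Before each draw, she must name one of the two realizations, and if it occurs she must stop and act. Society operates under a similar constraint: as long as agents follow their signals, exactly one realization of the next signal starts a cascade. An interchange argument shows that this is a realization the decision maker would optimally name. Thus, provided agent 1 follows her signal, agent $i$ obtains the value of a one-person problem, and that value respects the Blackwell order.

\section{Conclusion}

Both comparison theorems follow from short recursions for regret: a contraction in the general model, and a Bellman equation in the binary model. Example \ref{ex} shows that mixtures of full and no information do not account for all comparisons under $\succsim_S$. We do not obtain a necessary and sufficient condition stated in terms of the signals alone.

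\appendix
\section*{Appendix A: Omitted Proofs}
\setcounter{section}{1}

\subsection{Proof of Theorem \ref{thm:char}}

\begin{proof}
Sufficiency follows from \eqref{eq:obs}. For necessity we use the construction of SS. Fix $(A,u)$ and an equilibrium $\sigma$ under $\pi$. Enlarge the action set to $A\times S'$, where $S'$ is the signal set of $\pi'$ and the second coordinate is a payoff-irrelevant label.

Under $\pi$, it is an equilibrium to play $\sigma$, ignore labels, and attach one fixed label. This gives $V_i(\pi,\sigma)$. Under $\pi'$, let each agent attach her signal and act optimally given that signal and the earlier labels. This gives $\overline V_i(\pi')$, so it is an equilibrium by \eqref{eq:obs}. Now apply $\pi\succsim_S\pi'$ to these two equilibria.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:bounds} and Theorem \ref{thm:suff}}

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
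The middle inequality is \eqref{eq:obs}. For the upper bound, write $R_i=R_i(\pi,\sigma)$ and let $x_0$ be a constant action attaining $R_0$. Agent $i$ could take the best action when her signal reveals the state, and copy $x_{i-1}$ otherwise. Given the state, $s_i$ is independent of $x_{i-1}$. Since this deviation is not profitable and $d\ge0$,
\[
R_i\le\mathbb E\big[\mathbf 1\{s_i\text{ inconclusive}\}\,d(x_{i-1},\omega)\big]\le\varepsilon(\pi)R_{i-1}.
\]
Iterating gives the upper bound.

For the lower bound, let $f:S^i\to A$ be an optimal rule, and put $\nu(\mathbf s)=\prod_{k=1}^i\min_\omega\pi(s_k|\omega)$. The string $\mathbf s$ has probability at least $\nu(\mathbf s)$ in each state. Since $d\ge0$,
\[
\overline R_i(\pi)\ge\sum_{\mathbf s\in S^i}\nu(\mathbf s)\sum_\omega\mathbb P(\omega)\,d(f(\mathbf s),\omega)\ge\sum_{\mathbf s\in S^i}\nu(\mathbf s)R_0=c(\pi)^iR_0 .\qedhere
\]
\end{proof}

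\begin{proof}[Proof of Theorem \ref{thm:suff}]
If $\varepsilon(\pi)\le c(\pi')$, then Proposition \ref{prop:bounds} gives, for any equilibria,
\[
R_i(\pi,\sigma)\le\varepsilon(\pi)^iR_0\le c(\pi')^iR_0\le R_i(\pi',\sigma').
\]
Next, garbling cannot lower $\varepsilon$, because an inconclusive signal is sent only to inconclusive signals. It cannot lower $c$ either, as one sees by summing
$\min_\omega\sum_s\gamma(s'|s)\pi(s|\omega)\ge\sum_s\gamma(s'|s)\min_\omega\pi(s|\omega)$
over $s'$. For a mixture, both numbers equal the probability of an inconclusive signal. Therefore $\pi\succsim_B\pi''\succsim_B\pi'$ implies
\[
\varepsilon(\pi)\le\varepsilon(\pi'')=c(\pi'')\le c(\pi').\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:bin}}

Let $z=(z_H,z_L)=\big(\mu_0d(a_0,H),\,(1-\mu_0)d(a_1,L)\big)$. Both coordinates are positive. Give an observation $O$ the \emph{weight}
\[
w=\big(z_H\,\mathbb P(O|H),\ z_L\,\mathbb P(O|L)\big)\in\mathbb R_+^2 .
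\]
Choosing $a_0$ at $O$ contributes $w_H$ to expected regret, and choosing $a_1$ contributes $w_L$. Call $w$ \emph{high} if $w_H>w_L$, and \emph{low} otherwise. Under $\sigma^0$, an agent chooses $a_1$ exactly at high weights, and the contribution is $m(w)=\min\{w_H,w_L\}$. Note that
\begin{equation}\label{eq:add}
m(v)+m(w)\le m(v+w),\quad\text{with equality if $v,w$ are both high or both low.}
\end{equation}

Put $p=\pi(s_h|H)$, $q=\pi(s_h|L)$, $h=(p,q)$, and $l=(1-p,1-q)$. Products of vectors are coordinatewise, so one more signal splits $w$ into $hw$ and $lw$, with $hw+lw=w$. In the three lemmas below we assume $p>q$, which gives
\begin{equation}\label{eq:mono}
lw\text{ high}\ \Longrightarrow\ w\text{ high}\ \Longrightarrow\ hw\text{ high}.
\end{equation}
The value of the stopping problem is defined on $\mathbb R_+^2$ by $C_0=m$ and
\begin{equation}\label{eq:bell}
C_{n+1}(w)=\min\big\{m(lw)+C_n(hw),\ \ m(hw)+C_n(lw)\big\}.
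\end{equation}

\begin{lemma}\label{lem:swap}
The first term in \eqref{eq:bell} attains the minimum if $hlw$ is low, and the second does if $hlw$ is high.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ the two terms are equal. Let $n\ge1$ and let $hlw$ be low. By \eqref{eq:mono}, $llw$ and $hl(lw)$ are low too. Using in turn \eqref{eq:bell}, the two parts of \eqref{eq:add}, and the induction hypothesis at $lw$,
\begin{align*}
m(lw)+C_n(hw)&\le m(lw)+m(hhw)+C_{n-1}(hlw)\\
&= m(llw)+m(hlw)+m(hhw)+C_{n-1}(hlw)\\
&\le m(llw)+m(hw)+C_{n-1}(hlw)\\
&= m(hw)+C_n(lw).
\end{align*}
If $hlw$ is high, then $hhw$ and $hl(hw)$ are high, and the same four lines hold with $h$ and $l$ exchanged.
\end{proof}

Call $w$ \emph{active} if $hw$ is high and $lw$ is low. Let $E_n(w)$ be the regret of the $n$th agent under $\sigma^0$ when play starts from weight $w$, and set $E_0=m$. Thus $R_n(\pi,\sigma^0)=E_n(z)$.

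\begin{lemma}\label{lem:eq}
$E_n(w)=C_n(w)$ if $w$ is active, and $E_n(w)=m(w)$ otherwise.
\end{lemma}

\begin{proof}
If $w$ is not active, then by \eqref{eq:mono} the vectors $hw$ and $lw$ are both high or both low. The first agent ignores her signal, so the weight of the history remains $w$, and the same holds for each successor. Every agent has regret $m(hw)+m(lw)=m(w)$.

For active $w$ we use induction, starting from $E_0=C_0$. The first action reveals the first signal, so $E_{n+1}(w)=E_n(hw)+E_n(lw)$. By \eqref{eq:mono}, $hhw$ is high and $llw$ is low. If $hlw$ is low, then $hw$ is active and $lw$ is not, so the sum is $C_n(hw)+m(lw)$. If $hlw$ is high, then $lw$ is active and $hw$ is not, so the sum is $m(hw)+C_n(lw)$. In either case it equals $C_{n+1}(w)$ by Lemma \ref{lem:swap}.
\end{proof}

We use primes for the objects associated with $\pi'$. Since $\pi'$ is a garbling of $\pi$, there are $\alpha,\beta\in[0,1]$ with
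\begin{equation}\label{eq:garb}
h'=\alpha h+\beta l,\qquad l'=(1-\alpha)h+(1-\beta)l .
\end{equation}

\begin{lemma}\label{lem:garb}
$C_n\le C_n'$ for all $n$.
\end{lemma}

\begin{proof}
By induction in \eqref{eq:bell}, each $C_n$ is concave and $C_n(0)=0$. Also $C_1\le C_0$ by \eqref{eq:add}, and then $C_{n+1}\le C_n$ by \eqref{eq:bell}. Fix $w$ and consider the concave function
\[
\phi(s,t)=C_n(s\,hw+t\,lw)+m\big((1-s)hw+(1-t)lw\big),\qquad (s,t)\in[0,1]^2 .
\]
Its values at the four corners are $C_0(w)$, $C_n(w)$, and the two terms in \eqref{eq:bell}. Each is at least $C_{n+1}(w)$, so $\phi\ge C_{n+1}(w)$ on the whole square. Now $C_0'=C_0$, and if $C_n'\ge C_n$, then \eqref{eq:garb} gives
\[
C_{n+1}'(w)\ge\min\{\phi(\alpha,\beta),\,\phi(1-\alpha,1-\beta)\}\ge C_{n+1}(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bin}]
(a) If $p'=q'$, signals are uninformative and $R_i(\pi',\sigma^0)=m(z)=R_0$. By Lemma \ref{lem:eq}, the same equality holds if $p'>q'$ and $z$ is not active under $\pi'$. In both cases we are done, since an agent under $\pi$ can secure regret $R_0$ with a constant action.

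Suppose then that $p'>q'$ and $z$ is active under $\pi'$. By \eqref{eq:garb}, $p>q$, and both $h'z$ and $l'z$ are nonnegative combinations of $hz$ and $lz$. As $h'z$ is high, $hz$ and $lz$ are not both low. As $l'z$ is low and nonzero, they are not both high. By \eqref{eq:mono}, $z$ is active under $\pi$. Lemmas \ref{lem:eq} and \ref{lem:garb} now give
\[
R_i(\pi,\sigma^0)=C_i(z)\le C_i'(z)=R_i(\pi',\sigma^0).
\]

(b) Under $\sigma^0$, each action either reveals the agent's signal or does not depend on it. Hence every on-path observation of agent $i$ has the same weight as some string of between $1$ and $i$ signals. With no ties up to $N$, her optimal action there is unique for $i\le N$. By induction on $i$, every equilibrium agrees with $\sigma^0$ on the path for the first $N$ agents, under either structure. So (b) follows from (a).
\end{proof}

\end{document}
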